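# How Far Pair Switching Can Go in Rerandomization: Sharp Thresholds for the Acceptable Set under Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization draws a treatment assignment uniformly among those with Mahalanobis imbalance at most $a$. Lu, Zhang and Zhu (2026) accelerate it with a pair-switching Markov chain followed by a rejection step. They note that a chain confined to the acceptable set would need that set to be connected. We determine when it is, for $n$ units in equal arms, $p$ Gaussian covariates with $(\log n)^2\ll p\ll n$, and acceptance probability $e^{-o(n)}$.

Connectivity has a sharp threshold at $a=p^2/(2n\log 2)$, which is also the height of the highest local minimum of the imbalance. Below a second threshold, $a=p^2/(2n\log(n/p))$, the set shatters. There the spectral gap times the success probability of the rejection step is $e^{-\Omega(p)}$, for every weight nonincreasing in the imbalance and every reversible kernel that changes $o(p/\log(n/p))$ units per step. When $p\ge n^{4/5}$, the second threshold is sharp as well: just above it, one component contains almost all acceptable assignments. We do not prove rapid mixing on this component.

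## 1 Introduction

Complete randomization can leave the two arms of an experiment unbalanced on baseline covariates. Rerandomization prevents this by conditioning on a Mahalanobis distance of at most $a$ (Morgan and Rubin, 2012). Its large-sample theory assumes a uniform draw from the acceptable set (Li et al., 2018), and the best precision requires a shrinking threshold (Wang and Li, 2022). With many covariates, plain rejection sampling cannot reach such thresholds.

Faster methods search locally. Krieger et al. (2019) switch treated and control units greedily until they reach a local minimum, and Zhu and Liu (2023) allow uphill switches. Other search rules appear in Lu et al. (2023) and Ribeiro Junior (2026). These methods do not guarantee uniformity.

The work closest to ours is Lu, Zhang and Zhu (2026), henceforth LZZ. They run a pair-switching chain with a known stationary law and correct its bias by rejection. Their finite-time guarantee depends on a spectral gap that they do not estimate. They also raise two possible improvements. One is to use better kernels or temperatures (their Section 5). The other is to confine the chain to the acceptable set, for which irreducibility is the first of the obstacles they list (their Appendix C.2). To our knowledge, no threshold for this property was known.

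We show that both improvements are limited by two values,
$$a_{\rm con}=\frac{p^2}{2n\log 2},\qquad a_{\rm gc}=\frac{p^2}{2n\log(n/p)}.$$
We assume Gaussian covariates, equal arms, $(\log n)^2\ll p\ll n$, and acceptance probability $e^{-o(n)}$. For each fixed $\delta\in(0,1)$, the following then holds with high probability.

| Threshold | Acceptable set | Stationary law reached by the confined chain |
|---|---|---|
| $a\ge(1+\delta)a_{\rm con}$ | connected | exactly uniform, from every start |
| $(1+\delta)a_{\rm gc}\le a\le(1-\delta)a_{\rm con}$, with $p\ge n^{4/5}$ | disconnected, with a giant component | nearly uniform, from almost every start |
| $a\le(1-\delta)a_{\rm gc}$ | shattered | nearly singular to uniform, from every start |

In the last regime the guarantee of LZZ costs $e^{\Omega(p)}$ steps, and no other temperature, monotone weight or reversible local kernel removes this cost. The main construction is the one behind the middle row. It joins almost every two acceptable assignments by an almost shortest path, all the way down to the shattering point.

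Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs. Appendix B reviews related work and the origin of our tools.

## 2 Preliminaries

### 2.1 Rerandomization with Gaussian Covariates

Let $n$ be even, and let $\mathcal W$ be the set of $W\in\{0,1\}^n$ with $n/2$ ones. Write $\sigma=2W-\mathbf 1$. The covariates $X_i\in\mathbb R^p$ have sample mean $\bar X$ and sample covariance $S_{XX}$. Put
$$x_i=S_{XX}^{-1/2}(X_i-\bar X),\qquad z(W)=\tfrac12\sum_i\sigma_ix_i .$$
The Mahalanobis distance is $M(W)=4|z(W)|^2/n$, and the acceptable set is
$$\mathcal W_a=\{W:M(W)\le a\}=\{W:|z(W)|\le r\},\qquad r^2=na/4 .$$

**Assumption 2.1.** The $X_i$ are independent draws from one nondegenerate Gaussian law. Moreover $p/(\log n)^2\to\infty$ and $p/n\to0$.

We write $L=\log(n/p)$. The phrase "with high probability" (w.h.p.) refers to the covariates as $n\to\infty$. Thresholds $a=a_n$ are deterministic, and $p_a=\mathbb P(M(W)\le a)$ for a fixed $W$. For $a\le p$, the condition $p_a=e^{-o(n)}$ holds whenever $p\log(p/a)=o(n)$, by Lemma A.2. In particular it holds near both thresholds.

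### 2.2 Pair Switching and Rejection Sampling

A *switch* exchanges one treated and one control unit. Paths and components of $\mathcal W_a$ refer to switches between acceptable assignments, unless larger moves are specified. We write $d$ for Hamming distance. The *confined chain* proposes a uniformly random switch and refuses it if it leaves $\mathcal W_a$. Its stationary law on each component is uniform.

The chain of LZZ moves on all of $\mathcal W$ and has stationary law $\pi_T\propto M^{-1/T}$, with the recommended temperature $T=1.8/p$. Their rejection step keeps an acceptable state with probability $(M/a)^{1/T}$.

More generally, a *monotone scheme of range $k$* has three parts:

- a law $\pi$ on $\mathcal W$ that is a nonincreasing function of $M$;
- a $\pi$-reversible kernel that changes at most $k$ units per step;
- a rejection step that turns a draw from $\pi$ into a uniform draw from $\mathcal W_a$.

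All three may depend on the covariates. We write $\gamma$ for the spectral gap of the kernel and $p^\star_{\rm acc}$ for the success probability of the rejection step under $\pi$. Both chains above give schemes of range 2.

## 3 Main Results

Throughout this section Assumption 2.1 holds and $\delta\in(0,1)$ is fixed.

### 3.1 Irreducibility of the Confined Chain

**Theorem 3.1.**

(i) W.h.p., $\mathcal W_a$ is nonempty and connected for all $a\ge(1+\delta)a_{\rm con}$.

(ii) There is $c=c(\delta)>0$ such that if $a\le(1-\delta)a_{\rm con}$ and $p_a=e^{-o(n)}$, then w.h.p. $\mathcal W_a$ is disconnected, even under moves that change up to $cp/L$ units.

(iii) The largest value of $M$ at a local minimum for switches is $(1+o_{\mathbb P}(1))\,a_{\rm con}$.

The constant comes from a one-dimensional extremal problem. Project the covariates on the direction of $z(W)$. The hardest assignments to improve treat roughly the units whose projections lie in $(-\infty,-h)\cup(0,h)$. Such an assignment is balanced in the limit exactly when $e^{-h^2/2}=1/2$. Part (iii) also gives the worst possible outcome of greedy pair switching over all starting points.

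### 3.2 Shattering and a Lower Bound for Local Kernels

Theorem 3.1(ii) could be caused by a few exceptional assignments. At a lower threshold, almost all assignments are trapped.

**Theorem 3.2.** There is $c=c(\delta)>0$ with the following property. If $a\le(1-\delta)a_{\rm gc}$ and $p_a=e^{-o(n)}$, then w.h.p. $|\mathcal W_a|=2^{n-o(n)}$ and the following hold.

(i) A fraction $1-o(1)$ of $\mathcal W_a$ lies in components of size at most $e^p$, even under moves that change up to $cp/L$ units.

(ii) From a fraction $1-o(1)$ of the starting points in $\mathcal W_a$, and for every $T\le4/p$, the chain of LZZ stays within distance $p/L$ of its start for $e^{cp}$ steps with probability at least $1-e^{-cp}$.

(iii) Every monotone scheme of range $cp/L$ satisfies $\gamma\,p^\star_{\rm acc}\le e^{-cp}$.

Part (iii) limits the finite-time guarantee of LZZ, their Theorem A.3. In their notation, $R_{\rm blk}\ge p^\star_{\rm acc}$ and $2\delta_\epsilon\le p^\star_{\rm acc}/2$. Their third condition therefore forces $(1-\gamma)^{s_{\rm chk}}\le1/2$, so checks are at least $1/(2\gamma)$ steps apart. Before each check, the state is within total variation $\delta_\epsilon$ of $\pi$, so the check succeeds with probability at most $2p^\star_{\rm acc}$. A run that meets their conditions thus takes at least $1/(4\gamma p^\star_{\rm acc})\ge e^{cp}/4$ steps on average.

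### 3.3 The Giant Component

The next theorem shows that the constant in $a_{\rm gc}$ is the true shattering point.

**Theorem 3.3.** Suppose also that $p\ge n^{4/5}$. If $a\ge(1+\delta)a_{\rm gc}$, then w.h.p. one component contains a fraction $1-o(1)$ of $\mathcal W_a$. If moreover $a\le2a_{\rm con}$, then w.h.p. a fraction $1-o(1)$ of the pairs $W,W'\in\mathcal W_a$ are joined inside $\mathcal W_a$ by $d(W,W')/2+o(n)$ switches.

Even without a balance constraint, $d(W,W')/2$ switches are needed.

The proof has two parts. First, we arrange the units on which $W$ and $W'$ disagree into nearly closed loops, each of which fits in a small ball with a freely chosen center. Second, we use a few units on which they agree to steer $z$ to the start of each loop. After traversing the loop, we undo the steering.

## 4 Conclusion and Discussion

LZZ choose $a$ by fixing the fraction $\nu_{p,a}$ of covariate variance that remains after rerandomization. In our range $\nu_{p,a}\sim a/p$. Under our assumptions, the confined chain is therefore irreducible down to $\nu_{p,a}\approx(p/n)/(2\log2)$. The acceptable set shatters at $\nu_{p,a}\approx(p/n)/(2\log(n/p))$, and from there on the spectral-gap guarantee is exponentially costly.

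The results have four limits.

- A giant component need not mix rapidly, and we prove no upper bound on mixing times.
- Theorem 3.2 does not bound the running time of the early-stopped algorithm PSRSRR, or of nonlocal samplers.
- We prove that $a_{\rm gc}$ is sharp only for $p\ge n^{4/5}$.
- The results are asymptotic in $p$, so they do not conflict with the simulations of LZZ, where $p\le25$.

## A Technical Proofs

### A.1 Basic Facts

By affine invariance we take $X_i\sim N(0,I_p)$. All inequalities are for large $n$, and implied constants may depend on $\delta$. A set of units is *balanced* for $W$ if half of it is treated. For such a set $F$, the assignment $W^F$ reverses the status of its units. We write $P_E$ for orthogonal projection on $E$, and $\phi,\Phi$ for the standard normal density and distribution function.

Fix $\epsilon\in(0,1)$ and put $k_\epsilon=\epsilon^2p/(40L)$. The following hold w.h.p.

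- **(F1)** $\|S_{XX}-I\|+|\bar X|=O(\sqrt{p/n})$ and $\max_i|X_i|^2\le2p$.
- **(F2)** If $d(W,W')=k\le k_\epsilon$, then $\big||z(W')-z(W)|^2-kp\big|\le\epsilon kp$. In particular, a switch moves $z$ by at most $2\sqrt p$.
- **(F3)** On a given set of at least $\sqrt{np}$ units, the empirical distribution function of $\langle e,x_i\rangle$ is within $o(1)$ of $\Phi$, uniformly over unit vectors $e$.

Fact (F1) is standard (Vershynin, 2018). With $X_i$ in place of $x_i$, (F3) is the VC bound for half-spaces. With the same replacement, (F2) is a union bound: there are at most $(2en/k_\epsilon)^{k_\epsilon}=e^{(1+o(1))\epsilon^2p/40}$ signed supports, and $\mathbb P(|\chi_p^2/p-1|>\epsilon/2)\le2e^{-\epsilon^2p/32}$. Both facts then transfer to the $x_i$ by (F1).

We use Gaussian concentration in the following form. If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian array, then
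$$\mathbb P(f\le t)\ge e^{-x}\quad\Longrightarrow\quad\mathbb P\big(f>t+\Lambda(\sqrt{2x}+\sqrt{2y})\big)\le e^{-y}.\tag{1}$$

Let $\mathbf x$ be the $n\times p$ matrix with rows $x_i$. All lemmas are proved in Appendix A.5.

**Lemma A.1.** Let $E\perp\mathbf 1$ be a fixed subspace of dimension at most 2, and let $E'=(E+\mathbb R\mathbf 1)^\perp$. Condition on $P_E\mathbf x=Y$, where $\|Y\|^2=O(p)$. Then $\mathbf x$ has the law of $Y+P_{E'}G\Gamma$, where $G$ is a standard Gaussian matrix and $\|\Gamma-I\|=O(\sqrt{p/n})$ w.h.p., uniformly in $Y$.

**Lemma A.2.** For $a\le2p$ we have $p_a\ge\frac12(a/2p)^{p/2}$. For $a\le a'\le4p^2/n$ we have $p_{a'}\ge e^{-o(p)}(a'/a)^{p/2}p_a$. If $a\le4p^2/n$ and $p_a\ge e^{-n/32}$, then
$$\operatorname{Var}|\mathcal W_a|=O(p/n)\,(\mathbb E|\mathcal W_a|)^2 .$$

### A.2 Proof of Theorem 3.1

Put $h_*=\sqrt{2\log2}$, so that $a_{\rm con}$ corresponds to $r=p/(2h_*)$. Let $r_1=(1+\delta/4)p/(2h_*)\le p$. If $a\ge(1+\delta)a_{\rm con}$, then $r\ge r_1+2\sqrt p$.

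Fix disjoint sets $R_1,R_0$ of $\lceil\sqrt{np}\rceil$ units each, with union $R$. Call an assignment *canonical* if it treats all of $R_1$ and none of $R_0$.

**Step 1.** We show that whenever $|z(W)|>r_1$, some switch outside $R$ decreases $|z|$.

Choose constants $h<h_*$ and $\epsilon>0$ with $(1+\epsilon)p/(2h)\le r_1$. Put $y_i=\langle z/|z|,x_i\rangle$. It suffices to find a treated unit $i$ and a control unit $j$ outside $R$ with $y_i-y_j\ge2h$. By (F2), their switch changes $|z|^2$ by at most $-4h|z|+2(1+\epsilon)p<0$.

Suppose there is no such pair. Then for some $s$, every treated unit outside $R$ has $y_i\le s+h$ and every control unit outside $R$ has $y_i\ge s-h$. Each group has $n/2-o(n)$ units, so (F3) gives $|s|\le h+1$.

Define $\psi(t)=|t|$ for $|t|\le h$ and $\psi(t)=-|t|$ otherwise. Then $\sigma_i(y_i-s)\le\psi(y_i-s)$ outside $R$. Since $\sum_iy_i^2\le n$, we have $\sum_{i\in R}|y_i-s|=o(n)$. The same second-moment bound lets us apply (F3) to the unbounded function $\psi$. For $Y\sim N(0,1)$ we obtain, uniformly in $W$,
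$$0<\frac{2|z|}n=\frac1n\sum_i\sigma_i(y_i-s)\le\mathbb E\psi(Y-s)+o(1).$$
However, $\psi(t)(\cosh st-\cosh sh)\le0$ for all $t$. Hence
$$\mathbb E\psi(Y-s)=e^{-s^2/2}\,\mathbb E[\psi(Y)\cosh sY]\le e^{-s^2/2}\cosh(sh)\sqrt{2/\pi}\,\big(1-2e^{-h^2/2}\big).$$
Since $h<h_*$, this is at most a negative constant, a contradiction.

**Step 2.** Every acceptable assignment is connected to a canonical one with $|z|\le r_1$.

First descend to $|z|\le r_1$ by Step 1. Then correct one unit of $R$ by switching it with a unit outside $R$. This raises $|z|$ by at most $2\sqrt p$. Descend again outside $R$, and repeat. Descent from an arbitrary assignment also shows that $\mathcal W_a$ is nonempty.

**Step 3.** Any two canonical assignments $W,W'$ with $|z|\le r_1$ are joined by a path of canonical assignments with $|z|\le5p$.

We first record a simple fact.

(*) Two assignments that differ by $j$ disjoint switches are joined by a path, using only these switches, whose $z$-values lie within $2\sqrt{jp}$ of the segment between the endpoints.

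To see this, let $\Delta_1,\dots,\Delta_j$ be the increments of $z$, with mean $\bar\Delta$. The vectors $\Delta_i-\bar\Delta$ sum to zero, so we can always choose the next one to have nonpositive inner product with the current partial sum. Every partial sum then has squared norm at most $\sum_i|\Delta_i-\bar\Delta|^2\le4jp$.

Now let the $\Delta_i$ be the increments from $W$ to $W'$, and consider the polytope
$$\Big\{t\in[0,1]^j:\sum_it_i(\Delta_i-\bar\Delta)=0\Big\}.$$
On this polytope, $z(W)+\sum_it_i\Delta_i$ lies between $z(W)$ and $z(W')$. Join the vertices $0$ and $\mathbf 1$ by a path of edges. A vertex has at most $p$ fractional coordinates. Along an edge, all but $p+1$ coordinates are fixed at 0 or 1.

Independent rounding of a vertex has mean squared error at most $p\cdot4p/4=p^2$. So each vertex can be rounded to an assignment with $|z|\le2p$. Consecutive roundings differ by at most $p+1$ switches, and (*) joins them within $|z|\le5p$.

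**Step 4.** We use $R$ to push this path into $\mathcal W_a$. Fix a large constant $\lambda$.

Let $V$ be an assignment on the path. While $|z|>2p/\lambda$, switch an unused unit of $R_1$ with $\langle z/|z|,x_i\rangle\ge\lambda$ and an unused unit of $R_0$ with $\langle z/|z|,x_j\rangle\le-\lambda$. The new squared norm is at most $|z|^2-4\lambda|z|+4p\le(|z|-\lambda)^2$. So the process stops after at most $5p/\lambda+1$ switches, at an assignment $V^*$ with $|z(V^*)|\le2p/\lambda$. Suitable units are always available, because (F3) provides $\Omega(\sqrt{np})$ of them in every direction.

If $V,V'$ are consecutive on the path, then $V^*,V'^*$ differ by at most $10p/\lambda+3$ switches. By (*), they are joined within
$$|z|\le2p/\lambda+2\sqrt{p(10p/\lambda+3)}\le r_1,$$
once $\lambda$ is large. The paths from $W$ to $W^*$ and from $W'$ to $W'^*$ decrease $|z|$. This proves (i).

**Step 5.** We turn to (ii). If $a\le a_{\rm gc}/2$, it follows from Theorem 3.2(i), whose proof does not use the present theorem. So assume $r^2\ge p^2/(16L)$. Write $\tilde z(W)=\frac12\sum_i\sigma_iX_i$.

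**Lemma A.3.** Fix $h>h_*$, and let $s\in[0,p]$ be deterministic. W.h.p. there is an assignment $W$ with $|\tilde z(W)-se_1|=o(p/L)$ in which all treated units have $X_{i1}\le h$ and all control units have $X_{i1}\ge-h$.

Choose constants $h>h_*$ and $\epsilon>0$ with $2hr\le(1-2\epsilon)p$. Apply the lemma with $s^2=r^2-\epsilon k_\epsilon p/4$.

Let $d(W,W')=k\le k_\epsilon$ and $\Delta=\tilde z(W')-\tilde z(W)$. Each reversed unit contributes at least $-h$ to $\langle e_1,\Delta\rangle$. By (F2) for the $X_i$,
$$|se_1+\Delta|^2\ge s^2-2shk+(1-\epsilon)kp\ge s^2+\epsilon kp.\tag{2}$$
By (F1), $|z(W')|=|se_1+\Delta|+o(p/L)$. The resulting error $o(p^2/L)$ in $|z(W')|^2$ is small compared with $\epsilon k_\epsilon p/4$.

Hence $W$ is acceptable, and no assignment at distance between $k_\epsilon/2$ and $k_\epsilon$ from $W$ is. The assignment $\mathbf 1-W$ is also acceptable, and moves of at most $k_\epsilon/2$ units cannot reach it. This proves (ii).

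**Step 6.** Step 1 gives the upper bound in (iii), since $\delta$ is arbitrary. For the lower bound, take $a=(1-\delta)a_{\rm con}$ in Step 5 and minimize $M$ within distance $k_\epsilon$ of $W$. The minimizer is acceptable, so it lies at distance less than $k_\epsilon/2$ and is a local minimum. By (2), it has $|z|\ge s-o(p/L)=(1-o(1))r$. ∎

### A.3 Proof of Theorem 3.2

Here $r^2\le(1-\delta)p^2/(8L)$. Put $\theta=\delta^2/40$, $k_0=k_\delta=\theta p/L$ and $c=\delta\theta/20$. By Lemma A.2, w.h.p. $|\mathcal W_a|$ is within a factor 2 of its mean, which is $2^{n-o(n)}$.

Define the shell $\partial W=\{W':k_0/2\le d(W,W')\le k_0\}$ and the set
$$\mathcal T=\Big\{W\in\mathcal W_a:\sum_{W'\in\partial W}\big(a/M(W')\big)^{p/4}\le e^{-3cp}\Big\}.$$

**Step 1.** We show that w.h.p. $|\mathcal T|=(1-o(1))|\mathcal W_a|$.

For a unit vector $e$, a vector $Z\sim N(0,I_p)$ and $0<\beta\le p/2-1$,
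$$\begin{aligned}\mathbb E|e+\sqrt\tau Z|^{-2\beta}&=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}(1+2t\tau)^{-p/2}e^{-t/(1+2t\tau)}\,dt\\&=\frac1{\Gamma(\beta)}\int_0^{1/(2\tau)}s^{\beta-1}(1-2s\tau)^{p/2-\beta-1}e^{-s}\,ds\\&\le\big(1+\tau(p-2\beta-2)\big)^{-\beta}.\end{aligned}\tag{3}$$
The second line uses the substitution $s=t/(1+2t\tau)$.

Fix $W$ and condition on $z(W)=u$, where $|u|\le r$. By Lemma A.2 we may assume $|u|^2\ge e^{-4c}r^2$, since the remaining values have probability $o(p_a)$. For a balanced set $F$ of size $k$, Lemma A.1 gives
$$z(W^F)=(1-2k/n)u+\Gamma^\top\xi_F,\qquad\xi_F\sim N\big(0,k(1-k/n)I_p\big).$$
For $k\le k_0$, inequality (3) with $\beta=p/4$ yields
$$\mathbb E\Big(\frac{|u|^2}{|u+\xi_F|^2}\Big)^{p/4}\le\Big(1+\frac{4(1+\delta)kL}p\Big)^{-p/4}\le e^{-(1+0.8\delta)kL}.$$
For $k\in[k_0/2,k_0]$ there are at most $e^{(1+o(1))kL}$ sets $F$. The expected sum over the shell is therefore at most $e^{-6cp}$, and w.h.p. the sum is at most $e^{-5cp}$.

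On that event $|u+\xi_F|\ge|u|$ throughout the shell. It follows that $|z(W^F)|\ge(1-o(1))|u+\xi_F|$. Replacing $|u+\xi_F|$ by $|z(W^F)|$, and $|u|$ by $r$, multiplies the sum by at most $e^{cp+o(p)}$. So $W\in\mathcal T$.

We have shown that $\mathbb E|\mathcal W_a\setminus\mathcal T|=o(\mathbb E|\mathcal W_a|)$. Markov's inequality completes the step.

**Step 2.** Let $W\in\mathcal T$. Its shell contains no acceptable assignment, and a move of at most $cp/L\le k_0/2$ units cannot jump over the shell. A ball of radius $k_0$ has at most $e^p$ elements. This proves (i).

By stationarity, the chain of LZZ started at $W$ is at $W'$ at any given time with probability at most $\pi_T(W')/\pi_T(W)$. For $W'\in\partial W$ and $T\le4/p$, this ratio is at most $(a/M(W'))^{p/4}$. A union bound over the shell and over $e^{cp}$ times proves (ii).

**Step 3.** Let $\mathcal G=\bigcup_{W\in\mathcal T}\partial W$. We show that
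$$|\mathcal G\cap\mathcal W_{a'}|\le e^{-2cp}|\mathcal W_{a'}|\quad\text{for every }a'.\tag{4}$$
On $\mathcal G$ we have $r<|z|\le r+\sqrt{2k_0p}\le p$, by (F2). So it suffices to treat $a\le a'\le4p^2/n$. The definition of $\mathcal T$ gives
$$|\mathcal G\cap\mathcal W_{a'}|\le e^{-3cp}(a'/a)^{p/4}|\mathcal W_a|.$$

Consider the values $a_j=a\exp(2^jc)$, $j\ge0$, that are at most $4p^2/n$. Lemma A.2 and $p_a=e^{-o(n)}$ imply that there are $o(n/p)$ of them. By Lemma A.2 and Chebyshev's inequality, w.h.p. all of them satisfy
$$|\mathcal W_{a_j}|\ge e^{-o(p)}(a_j/a)^{p/2}|\mathcal W_a|=e^{-o(p)}(a_{j+1}/a)^{p/4}|\mathcal W_a|.$$
By monotonicity, $|\mathcal W_{a'}|\ge e^{-cp}(a'/a)^{p/4}|\mathcal W_a|$ on the whole range. For $a'<a_0$ this is immediate. This proves (4).

**Step 4.** A nonincreasing law $\pi$ is a mixture of uniform laws on sets $\mathcal W_{a'}$. Hence (4) gives $\pi(\mathcal G)\le e^{-2cp}$.

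Build a set $\mathcal A$ by adding balls $\{W':d(W,W')<k_0/2\}$ with $W\in\mathcal T$ until it covers a third of $\mathcal W_a$. Each ball is small, so $\mathcal A$ covers at most two thirds.

Uniformity after rejection forces $\pi(W)\ge p^\star_{\rm acc}/|\mathcal W_a|$ on $\mathcal W_a$. So both $\mathcal A$ and its complement have mass at least $p^\star_{\rm acc}/3$. Every move out of $\mathcal A$ lands in $\mathcal G$. Using $1_{\mathcal A}$ as a test function,
$$\gamma\le\frac{\pi(\mathcal G)}{\pi(\mathcal A)\pi(\mathcal A^c)}\le\frac{6e^{-2cp}}{p^\star_{\rm acc}}.$$
This proves (iii). ∎

### A.4 Proof of Theorem 3.3

By Theorem 3.1 we may assume $a\le2a_{\rm con}$, and we may take $\delta\le1/10$. Thus $(1+\delta)p^2/(8L)\le r^2\le p^2$.

Fix $W,W'$ with $n/4\le d(W,W')\le3n/4$. Let $D$ be the set where they disagree and $A$ its complement. Both are balanced, where from now on "balanced" refers to $W$. Set
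$$\epsilon=\delta/40,\qquad\theta=\epsilon^2/80,\qquad J=\lceil e^{\sqrt L}\rceil,\qquad\omega=pe^{-\sqrt L/2},$$
$$q'=\Big\lceil\frac{|D|L}{\theta pJ}\Big\rceil,\qquad q=Jq',\qquad b=2\Big\lfloor\frac{|D|}{2q}\Big\rfloor,\qquad r_2^2=r^2-\delta pb/6 .$$
Then $b\sim\theta p/L$, $2b\le k_\epsilon$, $\log q\sim L$ and $q\le n^{1/4}$. Fix a balanced set $D_0\subset D$ of size $m=qb$. It omits fewer than $2q$ units of $D$.

Call an assignment *deep* if $|z|^2\le r^2-\delta pb/10$. Since $\omega=o(b)$, any assignment with $|z|\le r_2+O(\omega)$ is deep. We use three lemmas.

**Lemma A.4 (linking).** On (F2), an acceptable assignment and a deep assignment at distance $k\le2b$ are joined inside $\mathcal W_a$ by $k/2$ switches.

**Lemma A.5 (steering).** Let $g_i$, $i\in A$, be independent $N(0,I_p)$. Fix $u,v$ of norm at most $r$. With probability at least $1-e^{-L}$, there are disjoint balanced sets $F_1,\dots,F_J\subset A$ of size $b$ such that the points $y_t=u+\sum_{i\in F_1\cup\dots\cup F_t}g_i$ satisfy
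$$|y_t|\le r_2+O(\omega)\quad(0<t<J),\qquad|y_J-v|=O(\omega).$$

**Lemma A.6 (loops).** Let $g_i$, $i\in D_0$, be independent $N(0,I_p)$, with average $\bar g_{D_0}$. W.h.p. there are points $v_1,\dots,v_J$ and a partition of $D_0$ into balanced blocks $B_{j,t}$ of size $b$, for $j\le J$ and $t\le q'$, with the following property. Let $T_{j,t}$ be the sum of $g_i-\bar g_{D_0}$ over the blocks up to $(j,t)$ in lexicographic order. Then for all $j$,
$$|T_{j,0}|+|T_{j,q'}|=O(\omega),\qquad|v_j+T_{j,t}|\le r_2\quad(0\le t\le q').$$

**Step 1.** Condition on $z(W)=u$ and $z(W')=u'$, both of norm at most $r$. Apply Lemma A.1 with $E$ spanned by the orthogonal vectors $\sigma1_D$ and $\sigma1_A$. Put $g_i=-\sigma_iG_i$, where $G_i$ is row $i$ of $G$. For balanced sets $H\subset D$ and $F\subset A$,
$$z(W^{H\cup F})=u+\frac{|H|}{|D|}(u'-u)-\frac{|F|}{|A|}(u+u')+\Gamma^\top\Big[\sum_{i\in H}(g_i-\bar g_D)+\sum_{i\in F}(g_i-\bar g_A)\Big].$$

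Let $H$ be the union of the blocks up to $(j,t)$, let $|F|\le Jb$, and put $u_j=u+\frac{j-1}J(u'-u)$. W.h.p. each of the following is $O(\omega)$:
$$r/J,\qquad Jbr/n,\qquad n|\bar g_D-\bar g_{D_0}|=O(\sqrt{qp}),\qquad Jb|\bar g_A|=O(Jb\sqrt{p/n}),\qquad p\|\Gamma-I\|.$$
Hence, whenever $|T_{j,t}+\sum_{i\in F}g_i|=O(p)$,
$$z(W^{H\cup F})=u_j+T_{j,t}+\sum_{i\in F}g_i+O(\omega).\tag{5}$$

**Step 2.** Apply Lemma A.6. The points $v_j$ have norm at most $r$ and are independent of $(g_i)_{i\in A}$. Since $Je^{-L}\to0$, Lemma A.5 applies w.h.p. to all $J$ pairs $(u_j,v_j)$. For $j=1,\dots,J$ in turn, do the following.

1. Reverse the sets $F_1,\dots,F_J$ for the pair $(u_j,v_j)$, one at a time.
2. Reverse the blocks $B_{j,1},\dots,B_{j,q'}$, one at a time.
3. Restore $F_J,\dots,F_1$, one at a time.

By (5), up to $O(\omega)$ the value of $z$ runs through $y_1,\dots,y_J$, then through the points $v_j+T_{j,t}$, and then back through the $y_t$. So every state in which some $F_t$ is reversed is deep.

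Keep only these states. Consecutive ones are at distance at most $2b$. The first is at distance $b$ from $W$, and the last is within $b+2q\le2b$ of $W'$. The distances add up to $|D|+O(J^2b)=|D|+o(n)$. On (F2), Lemma A.4 turns this sequence into a path of $d(W,W')/2+o(n)$ switches.

**Step 3.** The conditional probability that no such sequence exists is $o(1)$, uniformly in $W,W',u,u'$. By Lemma A.2, the expected number of acceptable pairs of this kind without a sequence is $o((\mathbb E|\mathcal W_a|)^2)$.

The pairs with distance outside $[n/4,3n/4]$ form a fraction at most $2e^{-n/16}=o(p_a^2)$ of $\mathcal W^2$, so they are negligible too. By Markov's inequality, w.h.p. a fraction $1-o(1)$ of the acceptable pairs are joined as claimed. The largest component then contains a fraction $1-o(1)$ of $\mathcal W_a$. ∎

### A.5 Proofs of Technical Lemmas

#### A.5.1 Proof of Lemma A.1

The matrix $\mathbf x/\sqrt{n-1}$ is a uniformly random orthonormal $p$-frame in $\mathbf 1^\perp$. Given $Y$, the law of $P_{E'}\mathbf x$ is invariant under rotations of $E'$, and its Gram matrix is $(n-1)I-Y^\top Y$. So we may take
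$$\Gamma=(G^\top P_{E'}G)^{-1/2}\big((n-1)I-Y^\top Y\big)^{1/2}.$$
The standard bounds on Gaussian singular values finish the proof. ∎

#### A.5.2 Proof of Lemma A.2

Put $y=\mathbf x^\top\sigma/\sqrt{n(n-1)}$, so that $M=(n-1)|y|^2$. The vector $y$ consists of $p$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$. Its density is proportional to $(1-|y|^2)^{(n-p-3)/2}$. Scaling gives, for $a\le a'\le2p$,
$$\Big(1-\frac{a'}{n-1}\Big)^{n/2}(a'/a)^{p/2}\le p_{a'}/p_a\le(a'/a)^{p/2}.$$
Since $\mathbb EM=p$, we have $p_{2p}\ge1/2$. The first two claims follow.

Let $\rho=\sigma^\top\sigma'/n$ with $|\rho|\le1/2$, and let $\tau=a/(n-1)$. Given $y$, the corresponding vector for $\sigma'$ is
$$\rho y+\sqrt{1-\rho^2}\,(I-yy^\top)^{1/2}y',$$
where $y'$ consists of $p$ coordinates of a uniform unit vector in $\mathbb R^{n-2}$.

Suppose $|y|^2\le\tau$. Then acceptance of $\sigma'$ confines $y'$ to an ellipsoid whose volume is at most $(1-\rho^2)^{-p/2}(1-\tau)^{-1/2}$ times that of the ball $\{|y'|^2\le\tau\}$. The density of $y'$ is radially decreasing, and $\mathbb P(|y'|^2\le\tau)\le p_a$. So both assignments are acceptable with probability at most $e^{p\rho^2}(1-\tau)^{-1/2}p_a^2$.

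For uniform $\sigma'$, Hoeffding's inequality gives $\mathbb P(|\rho|\ge t)\le2e^{-nt^2/4}$. Therefore
$$\frac{\mathbb E|\mathcal W_a|^2}{(\mathbb E|\mathcal W_a|)^2}\le(1-\tau)^{-1/2}\,\mathbb Ee^{p\rho^2}+\frac{2e^{-n/16}}{p_a}=1+O(p/n).\qquad∎$$

#### A.5.3 Proof of Lemma A.3

Call unit $i$ *free* if $|X_{i1}|\le h$. W.h.p. at least $0.75n$ units are free. The status of every other unit is forced.

Let $m_0=\lceil\sqrt{np}\rceil$. Reserve the first $2m_0$ free units, sort them by $X_{i1}$, and pair consecutive ones. Each pair will have one treated unit. The reserve then contributes at most $h$ in absolute value to the first coordinate of $\tilde z$. Let $I$ be the set of unreserved units.

**Step 1.** We find a fractional assignment on $I$. Since $h>h_*$, we can define $\beta>0$ by $1-\beta=\phi(h)/(\phi(0)-\phi(h))$. Let $f(y)=(1-\beta)\operatorname{sign}y$ for $|y|\le h$, and $f(y)=-\operatorname{sign}y$ otherwise.

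With $\hat X_i=(1,X_i)$, we have $\mathbb E[f(X_{i1})\hat X_i]=0$. The sum of these terms over all units is $O_{\mathbb P}(\sqrt{np})$. By (F1), the reserve contributes $O(\sqrt{nm_0})$ to it. So the residual
$$w=(0,2se_1)-\sum_{i\in I}f(X_{i1})\hat X_i$$
has norm $o(n)$.

For every unit vector $e$, we have $\mathbb P(|\langle e,\hat X_i\rangle|\le0.1)\le1/4$. By (F3), the sum of $|\langle e,\hat X_i\rangle|$ over the free units of $I$ is at least $n/25$, uniformly in $e$. By duality, the combinations of these $\hat X_i$ with coefficients in $[-\beta,\beta]$ cover the ball of radius $\beta n/25$. In particular, $w$ is such a combination.

Hence there is $t\in[-1,1]^I$ with the forced values on the units that are not free, with $\sum_it_i=0$ and $\sum_it_iX_i=2se_1$.

**Step 2.** Choose $t$ to be a vertex of the set of such solutions. It has at most $p+1$ fractional coordinates. Round them independently to $\pm1$. By Chebyshev's inequality, some outcome changes $\sum_it_iX_i$ by $O(p)$, its first coordinate by $O(\sqrt p)$, and $\sum_it_i$ by $O(\sqrt p)$. Reversing $O(\sqrt p)$ free units restores equal arms and preserves these orders.

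**Step 3.** It remains to cancel an error of norm $O(p)$ in the last $p-1$ coordinates. These coordinates of the reserve have not been examined. So it suffices to prove the following claim: for independent $g_1,\dots,g_{m_0}\sim N(0,I_{p-1})$ and a fixed $w'$ of norm $O(p)$, w.h.p. some signed sum of the $g_l$ is within $o(p/L)$ of $w'$.

Let $Z$ count the signed sums within $p/L^2$ of $w'$. A volume bound shows that each sum qualifies with probability at least $e^{-O(pL)}=e^{-o(m_0)}$.

After division by $\sqrt{m_0}$, the points of the target ball have squared norm at most $B=O(p^2/m_0)$. Consider two sign vectors with overlap $|\rho|\le1/2$. On this ball, the ratio of the joint density of their sums to the product of the marginal densities is at most
$$e^{p\rho^2+2B|\rho|}\le e^{2p\rho^2+B^2/p}.$$
Since $\mathbb P(|\rho|\ge t)\le2e^{-m_0t^2/2}$, we get $\mathbb EZ^2/(\mathbb EZ)^2\le(1+o(1))e^{O(p^2/n)}$.

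If $p\le n^{2/5}$, this proves the claim. Otherwise, apply (1) to the minimum distance to $w'$, which is $\sqrt{m_0}$-Lipschitz. W.h.p. this distance is at most
$$p/L^2+O\big(\sqrt{m_0}\,(p/\sqrt n+\sqrt{\log n})\big)=o(p/L).\qquad∎$$

#### A.5.4 Proof of Lemma A.4

Let $j=k/2$, and let $z_0$ be the value of $z$ at the acceptable assignment. Pair the differing units, giving increments $\Delta_1,\dots,\Delta_j$. Order them so that $c_i=2\langle z_0,\Delta_i\rangle+2p$ is nondecreasing. Using (F2) twice, the value $z_l$ after $l$ switches satisfies
$$|z_l|^2-|z_0|^2\le\frac lj\Big(\sum_{i\le j}c_i+\epsilon kp\Big)\le\frac lj\big(|z_j|^2-|z_0|^2+2\epsilon kp\big)\le\frac lj\big(r^2-|z_0|^2\big).$$
The last step uses $2\epsilon kp\le\delta pb/10$. Hence $|z_l|\le r$. ∎

#### A.5.5 Two Gaussian Inequalities

Put $\Psi(x)=x-1-\log x$. Below, densities and Kullback–Leibler (KL) divergences are taken relative to the standard Gaussian law. The divergence of $N(\mu,\Sigma)$ is $\frac12|\mu|^2+\frac12\operatorname{tr}\Psi(\Sigma)$.

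**Lemma A.7.**

(a) Let $\nu=N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$ have density $\ell$ and divergence $K$. Then $\mathbb E_\nu\ell^\lambda\le e^{\lambda(1+\lambda)K}$ for all $\lambda\ge0$.

(b) Let $\ell,\ell'$ be the densities of $N(\mu,I-B)$ and $N(\mu',I-B')$, where $0\preceq B,B'\prec I$. Under the standard law,
$$\mathbb E[\ell\ell']\le\det(I-BB')^{-1/2}e^{\langle\mu,\mu'\rangle}.$$

*Proof.* For (a), it suffices to treat one dimension, with variance $1-x$. Then
$$2\log\mathbb E_\nu\ell^\lambda=\frac{\lambda(1+\lambda)\mu^2}{1+\lambda x}-\log(1+\lambda x)-\lambda\log(1-x).$$
Now use $-\log(1+\lambda x)\le-\lambda x+\lambda^2x^2/2$ and $x^2/2\le\Psi(1-x)$.

For (b), the integrand is Gaussian with precision $(I-B)^{-1}(I-BB')(I-B')^{-1}$. This gives the determinant. Its exponent at any point $y$ is at most
$$\tfrac12\big(|y|^2-|y-\mu|^2-|y-\mu'|^2\big)\le\langle\mu,\mu'\rangle.\qquad∎$$

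#### A.5.6 Proof of Lemma A.5

Let $k=Jb$. Inside $A$, form $k$ disjoint *sections* of $N=\lfloor n/(4k)\rfloor=e^{(1-o(1))L}$ units each. Half of the sections consist of treated units and half of control units. Give $b/2$ sections of each kind to each of $J$ stages. A *selection* picks one unit from every section, and so defines $F_1,\dots,F_J$.

**Step 1.** We define a law $\nu$ under which $k$ vectors behave as required. Put $b'=b(1+J^{-2})$, and define $\kappa$ by
$$\sinh\kappa=\frac{pb'}{2(1-\delta/5)r^2}.$$
Then $\Omega(1/L)\le\kappa\le5\theta$.

Give each stage $b$ standard Gaussian vectors and one auxiliary $N(0,(b'-b)I_p)$ vector. Let $Y_t$ be $u$ plus all vectors of the first $t$ stages. Condition on $Y_J=v$, and reweight by
$$\exp\Big\{-\frac{\cosh\kappa-1}{b'}\sum_{0<t<J}|Y_t|^2\Big\}.$$
Let $\nu$ be the resulting law of the $k$ nonauxiliary vectors. It is a nondegenerate Gaussian law with covariance at most $I$.

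The process $Y$ is Markov. Its precision matrix is tridiagonal with rows $(-1,2\cosh\kappa,-1)/b'$. Hence, given $Y_s=y$ and $Y_{s+d}=y'$,
$$Y_{s+t}\sim N\Big(\frac{y\sinh\kappa(d-t)+y'\sinh\kappa t}{\sinh\kappa d},\ \frac{b'\sinh\kappa t\,\sinh\kappa(d-t)}{\sinh\kappa\,\sinh\kappa d}I_p\Big).\tag{6}$$
For $1\le t\le J/2$ this gives
$$\mathbb E|Y_t|^2\le r^2\big(e^{-\kappa t}+e^{-\kappa J/2}\big)^2+(1-\delta/5)r^2\big(1-e^{-2\kappa t}\big)\le r_2^2.$$
Here we used $r^2(1-e^{-2\kappa})\ge pbe^{-\kappa}$ and $r^2e^{-\kappa J/2}=o(pb)$. The case $J/2\le t<J$ is symmetric.

Each $Y_t$ has covariance at most $pI$, so w.h.p. $|Y_t|\le r_2+\omega$ for all $0<t<J$. The first $t$ auxiliary vectors sum to $(Y_t-u)(b'-b)/b'$ plus a centered Gaussian vector with covariance at most $(b/J)I$. W.h.p. all these sums are $O(\omega)$. So the conclusion of the lemma has $\nu$-probability $1-o(1)$.

**Step 2.** For any set $S$ of the $k$ vectors, we show that the divergence $K_S$ of their marginal satisfies
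$$K_S\le(1-\delta/3)L|S|.\tag{7}$$

Let $k_t$ be the number of vectors of $S$ in stage $t$. Choose a stage $j$, and reveal the stages in the order $1,\dots,j-1$, then $J,\dots,j+1$, and finally $j$. By the chain rule and convexity, $K_S$ is at most the sum over $t$ of the expected divergence of the $k_t$ vectors given all previously revealed stages.

When a stage $t\ne j$ is revealed, the unknown interval has length $d\ge|t-j|+1$. Call its near endpoint $y$ and its far endpoint $y'$. By (6), the sum of the stage has covariance $(1-\alpha)b'I$ and, up to sign, mean $-\alpha y+\beta y'$, where
$$\beta=\frac{\sinh\kappa}{\sinh\kappa d}\le\frac1d,\qquad\alpha=1-e^{-\kappa}+\beta e^{-\kappa d}\le\kappa+\frac1d\le0.6 .$$
In each coordinate, the $k_t$ vectors have covariance $I-\alpha\mathbf 1\mathbf 1^\top/b'$. We have $\mathbb E|y|^2,\mathbb E|y'|^2\le r^2$, and $\Psi(1-x)\le x^2$ on $[0,0.6]$. The expected divergence is therefore
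$$\frac{k_t\,\mathbb E|\alpha y-\beta y'|^2}{2b'^2}+\frac p2\Psi\Big(1-\frac{\alpha k_t}{b'}\Big)\le k_t\,\frac{(r^2+pb')(\kappa+2/d)^2}{2b'^2}\le k_t\Big(\tau+\frac{O(L^2)}d\Big),$$
where
$$\tau=\frac{(r^2+pb')\kappa^2}{2b'^2}\le\frac{(1+9\theta)L}{(1+\delta)(1-\delta/5)^2}.$$

For stage $j$, the same expression for the divergence applies with $\alpha=\beta=1$. Convexity gives $\Psi(1-k_j/b')\le(k_j/b)\log(1+J^2)$. So this stage costs $O(L^2)k_j$.

Averaging the resulting bound over $j$ gives $K_S\le|S|\big(\tau+O(L^2\log J/J)\big)$, which implies (7).

**Step 3.** Let $\ell$ be the density of $\nu$, and $\ell_S$ the density of its marginal on $S$. Put $\lambda=\delta/12$ and $x=(2+ke^{-\lambda^2L})/\lambda$. Call a selection *good* if it satisfies the conclusion of the lemma and
$$\log\ell_S\le(1-\delta/6)L|S|+x\quad\text{for all }S.$$
By (7) and Lemma A.7(a), this last condition fails with $\nu$-probability at most $\sum_Se^{-\lambda x-\lambda^2L|S|}\le e^{-2}$.

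Let $Z$ be the average of $\ell\,1_{\rm good}$ over all selections. Under the standard law, $\mathbb EZ\ge1/2$.

Suppose two selections agree exactly on $S$. They are independent given their shared vectors, so the expected product of their terms is at most $e^{(1-\delta/6)L|S|+x}$. Two random selections agree on $S$ with probability $N^{-|S|}$. Hence
$$\mathbb EZ^2\le e^x\big(1+e^{-\delta L/7}\big)^k\le e^{2x},$$
and $\mathbb P(Z>0)\ge e^{-2x}/4$.

Finally, consider the minimum over selections of $\max\{|y_J-v|,\ \max_{0<t<J}|y_t|-r_2\}$. It is $\sqrt k$-Lipschitz. By (1), with probability at least $1-e^{-L}$ it is at most
$$O\big(\omega+\sqrt{kL}+ke^{-\lambda^2L/2}\big)=O(\omega).\qquad∎$$

#### A.5.7 Proof of Lemma A.6

A *partition* now means an ordered partition $\mathcal B$ of $D_0$ into $q$ balanced blocks of size $b$. Let $U_{\mathcal B}$ be the $m\times q$ matrix whose columns are the block indicators divided by $\sqrt b$. Let $g$ be the $m\times p$ matrix with rows $g_i$. Put $\eta=\delta/10$.

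**Lemma A.8.** Let $C$ be a symmetric $q\times q$ matrix such that
$$q^{-4}I\preceq C\preceq I,\qquad C\mathbf 1=\mathbf 1,\qquad\frac p{2b}\max_t\Psi(C)_{tt}\le(1-\eta)L.$$
Let $\mathcal E$ be a set of $q\times p$ matrices that has probability at least $3/4$ when the columns are independent $N(0,C)$. Then, with probability at least $e^{-O(q^2\log n)}$, some partition satisfies $U_{\mathcal B}^\top g\in\mathcal E$.

We first deduce Lemma A.6. In this subsection let $\kappa=4\theta(1-2\eta)$ and
$$c(s)=\frac{1-\cos s}{\cosh\kappa-\cos s}.$$
Take the $q'\times q'$ circulant matrix with eigenvalue $c(2\pi l/q')$ at each frequency $l\ne0$, and eigenvalue $q^{-4}$ at frequency 0. Form the direct sum of $J$ copies. Then change the eigenvalue on the global vector $\mathbf 1$ to 1. Call the result $C$.

All eigenvalues of $C$ lie in $[q^{-4},1]$. The function $\Psi\circ c$ decreases on $(0,\pi]$, so
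$$\Psi(C)_{tt}\le\frac1\pi\int_0^\pi\Psi(c(s))\,ds+\frac{4\log q}{q'}=\kappa-\tanh\frac\kappa2+o(1)\le\frac\kappa2+\frac{\kappa^3}{24}+o(1).$$
Since $p\kappa/(4b)\sim(1-2\eta)L$, the hypotheses of Lemma A.8 hold.

Now let the normalized block sums have independent $N(0,C)$ columns. In copy $j$, the block sums minus their average are the increments of a cyclic sequence $y_{j,t}$ with average zero. Each coordinate of $y_{j,t}$ has variance
$$\frac b{q'}\sum_{l\ne0}\frac1{2\cosh\kappa-2\cos(2\pi l/q')}\le\frac b{2\sinh\kappa}.$$
So w.h.p. all these points satisfy $|y_{j,t}|\le r_3$, where
$$r_3^2=\frac{pb}{2\kappa}\le(1+\delta/4)\frac{p^2}{8L}.$$
The difference between $T_{j,t}$ and $y_{j,t}-y_{j,0}$ involves only the eigenvalue $q^{-4}$. Its coordinates have variance at most $b/q^3$, so w.h.p. all these differences have norm at most $\omega$.

Define
$$f(g)=\min_{\mathcal B}\max_j\max\Big\{|T_{j,0}|,\ |T_{j,q'}|,\ \min_v\max_t|v+T_{j,t}|-r_3\Big\}.$$
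Lemma A.8 gives $\mathbb P(f\le\omega)\ge e^{-O(q^2\log n)}$. The function $f$ is $\sqrt n$-Lipschitz. By (1), w.h.p.
$$f\le\omega+O(q\sqrt{n\log n})=O(\omega),$$
because $q=O(nL/p)$ and $p\ge n^{4/5}$. Finally, $r_3+O(\omega)\le r_2$. ∎

#### A.5.8 Proof of Lemma A.8

Let $\nu_{\mathcal B}$ be the law under which the columns of $g$ are independent $N(0,\Sigma)$, where $\Sigma=I-U_{\mathcal B}(I-C)U_{\mathcal B}^\top$. Let $\ell_{\mathcal B}$ be its density. We apply the second moment method to a truncated average of these densities.

**Step 1: the shared set.** For two partitions $\mathcal B,\mathcal B'$, put $N_{tt'}=|B_t\cap B'_{t'}|$. Call the cell $B_t\cap B'_{t'}$ *large* if $N_{tt'}\ge b/L^6$, and *small* otherwise.

Start with the union $S_0$ of the large cells. While some block of either partition has between 1 and $b/L$ units outside the current set, add those units. Let $S$ be the final set and $k=|S|$. At most $2k/b$ blocks lie inside $S$, so $|S\setminus S_0|\le2k/L$.

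Let $\mathcal S_{\mathcal B}$ be the family of nonempty sets that arise in this way with $\mathcal B$ as one of the two partitions. Its members have size $k\ge b/L^6$. We claim that it has at most $e^{O(k\log L)}$ members of size $k$:

- The set $S_0$ meets at most $kL^6/b$ blocks of $\mathcal B$, which can be chosen in $e^{o(k)}$ ways.
- Inside these blocks there are at most $(eL^6)^k$ choices for $S_0$.
- There are at most $(eqL^7)^{2k/L}=e^{O(k)}$ choices for $S\setminus S_0$.

**Step 2: conditioning on the shared set.** Put $\mathcal V=\mathbb R^S+\mathbb R\mathbf 1$ and $\mathcal U=\mathcal V^\perp$. If $H\succeq0$ and $H\mathbf 1=0$, then
$$\operatorname{tr}(P_{\mathcal V}H)\le k\max_iH_{ii}+(k/m)\|H\|.\tag{8}$$
This holds because the unit vector along $1_{S^c}$ has squared distance $k/m$ from $\mathbb R\mathbf 1$.

Let $\ell_{\mathcal B,S}$ be the density of $P_{\mathcal V}g$ under $\nu_{\mathcal B}$. Apply Jensen's inequality in an eigenbasis of $\Sigma_{\mathcal{VV}}$, and then (8). The divergence of this marginal is
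$$\frac p2\operatorname{tr}\Psi(\Sigma_{\mathcal{VV}})\le\frac p2\operatorname{tr}\big(P_{\mathcal V}\Psi(\Sigma)\big)\le(1-\eta+o(1))kL.\tag{9}$$

Let $\Pi$ be the projection on the vectors of $\mathcal U$ that are constant on each set $B_t\setminus S$. Its range contains the columns of $P_{\mathcal U}U_{\mathcal B}$.

Given $P_{\mathcal V}g$, the columns of $P_{\mathcal U}g$ are independent Gaussian vectors. Their mean matrix and common covariance are
$$\mu=\Sigma_{\mathcal{UV}}\Sigma_{\mathcal{VV}}^{-1}P_{\mathcal V}g,\qquad I-\Theta=\big((\Sigma^{-1})_{\mathcal{UU}}\big)^{-1}.$$
It follows that $\Pi\mu=\mu$ and $0\preceq\Theta\preceq(1-q^{-4})\Pi$.

Under $\nu_{\mathcal B}$, the columns of $\mu$ are independent centered Gaussian vectors with covariance $Q=\Sigma_{\mathcal{UV}}\Sigma_{\mathcal{VV}}^{-1}\Sigma_{\mathcal{VU}}$. This matrix satisfies $Q\preceq I$ and has rank at most $q\le p$. From $\Sigma^2\preceq\Sigma$ and (8),
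$$\operatorname{tr}Q\le\operatorname{tr}(I-\Sigma_{\mathcal{VV}})\le2k/b.$$
Thus $\mathbb E\|\mu\|_F^2=O(kL)$, and $\|\mu\|\le3\sqrt p$ with probability at least $1/2$.

**Step 3: truncation.** Call $\mathcal B$ *good* if $U_{\mathcal B}^\top g\in\mathcal E$ and the following hold for every $S\in\mathcal S_{\mathcal B}$:

1. $\log\ell_{\mathcal B,S}\le(1-\eta/2)kL$.
2. $\|\mu\|_F\le\sqrt{2kp/b}+\sqrt kL^{1/4}$.
3. The matrix $\mu$ is within Frobenius distance $\sqrt kL^{1/4}$ of a matrix with operator norm at most $3\sqrt p$.

By (9) and Lemma A.7(a) with $\lambda=\eta/4$, the first condition fails with $\nu_{\mathcal B}$-probability $e^{-\Omega(kL)}$. By Gaussian concentration, each of the others fails with probability at most $e^{-k\sqrt L/2}$. These bounds beat the count in Step 1, so $\nu_{\mathcal B}(\text{good})\ge1/2$.

Let $Z$ be the average of $\ell_{\mathcal B}1_{\rm good}$ over all partitions. Under the standard law, $\mathbb EZ\ge1/2$.

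**Step 4: one pair of partitions.** Use primes for the objects of $\mathcal B'$, and put $R^2=\operatorname{tr}(\Pi\Pi')=\|\Pi'\Pi\|_F^2$.

The eigenvalues of $\Theta\Theta'$ lie in $[0,1-q^{-4}]$ and sum to at most $R^2$. Hence $\det(I-\Theta\Theta')^{-p/2}\le e^{3pLR^2}$. Conditions 2 and 3 for both partitions give
$$\langle\mu,\mu'\rangle=\langle\Pi'\Pi\mu,\mu'\rangle\le\big(3\sqrt pR+\sqrt kL^{1/4}\big)\,O(\sqrt{kL})\le pLR^2+o(kL).$$

The three conditions for $S$ depend only on $P_{\mathcal V}g$. Keep only these conditions, and integrate over $P_{\mathcal U}g$ using Lemma A.7(b). Then bound $\ell_{\mathcal B,S}$ by condition 1 and integrate $\ell_{\mathcal B',S}$. This gives
$$\log\mathbb E\big[\ell_{\mathcal B}\ell_{\mathcal B'}1_{\text{both good}}\big]\le(1-\eta/2+o(1))kL+4pLR^2.\tag{10}$$
The bound also holds for $S=\emptyset$. In that case $\Sigma\mathbf 1=\mathbf 1$ gives $\ell_{\mathcal B,S}=1$ and $\mu=0$.

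We next bound $R^2$, which vanishes if $S=D_0$. Otherwise, index rows and columns by the blocks not contained in $S$. Put $n_t=|B_t\setminus S|$ and $n'_{t'}=|B'_{t'}\setminus S|$. Both exceed $b/L$. Let $\Omega$ be the matrix with entries
$$\Omega_{tt'}=|(B_t\cap B'_{t'})\setminus S|\big/\sqrt{n_tn'_{t'}}.$$
The numerator equals $N_{tt'}$ on small cells and 0 on large cells.

The largest singular value of $\Omega$ is 1, and $R^2=\|\Omega\|_F^2-1$. So $R^2$ is at most the squared Frobenius distance from $\Omega$ to any rank-one matrix. Take the one with entries $(b/q)/\sqrt{n_tn'_{t'}}$. There are at most $kL^6/b$ large cells, so
$$4pLR^2\le\frac{4pL^3}{b^2}\sum_{\rm small}(N_{tt'}-b/q)^2+o(k).\tag{11}$$

**Step 5: entropy.** Put $\chi(x)=x\log(qx/b)-x+b/q$.

Assigning units to blocks independently and uniformly produces a valid partition with probability at least $(m+1)^{-2q}$. By the multinomial type bound, a uniformly random $\mathcal B'$ therefore produces a given table $(N_{tt'})$ with probability at most
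$$(m+1)^{2q}\exp\Big\{-\sum_{t,t'}\chi(N_{tt'})\Big\}.$$

On a large cell, $\chi(N_{tt'})\ge N_{tt'}(\log q-6\log L-1)$. So the large cells contribute at least $(1-o(1))kL$ to the sum.

On $(0,b/L^6]$ we have $\chi''\ge L^6/b$. So on a small cell,
$$\chi(N_{tt'})\ge\frac{L^6}{2b}(N_{tt'}-b/q)^2\ge\frac{4pL^3}{b^2}(N_{tt'}-b/q)^2,$$
because $p/b=O(L)$.

By (11), the sum $\sum_{t,t'}\chi(N_{tt'})$ is thus at least the right side of (10). There are at most $(b+1)^{q^2}$ tables, so $\mathbb EZ^2\le e^{O(q^2\log n)}$. The lemma follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## B Additional Related Work

### B.1 Geometry of Balanced Assignments

Krieger et al. (2019) study the imbalance reached by greedy switching from a random start, for fixed $p$. Theorem 3.1(iii) concerns the worst start and growing $p$. For random number partitioning, Gamarnik and Kızıldağ (2021) prove bottlenecks for Markov chains at exponentially small imbalance.

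The symmetric binary perceptron constrains each coordinate of the imbalance separately. In that model, typical solutions are isolated at every positive subcritical constraint density (Perkins and Xu, 2021; Abbe et al., 2021). Rare clusters of large diameter exist at low density (Abbe et al., 2022), and Barbier (2024) studies chains of solutions with methods from physics. Theorem 3.3 shows that under the Mahalanobis constraint there is a phase in which the typical solutions themselves are connected.

Ordering vectors to keep their partial sums small is the Steinitz problem. Worst-case Euclidean bounds (Banaszczyk, 2012; Dutta et al., 2026; OpenAI, 2026) give paths with $|z|\le r+O(p)$ in our setting. This corresponds to imbalance of order $p^2/n$. It does not identify the constant in $a_{\rm con}$, and it exceeds $a_{\rm gc}$ by a factor of order $\log(n/p)$.

### B.2 Origin of the Tools

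Proving shattering by conditioning on one solution follows Achlioptas and Coja-Oghlan (2008). The rounding of polytope vertices is in the spirit of Grinberg and Sevastyanov (1980). The last step of Lemma A.3 is a standard second moment argument for Gaussian balancing; see Turner et al. (2020).

The sections in Lemma A.5 are those of sparse regression codes (Venkataramanan et al., 2014). Lemma A.8 combines the overlap matrices of Achlioptas and Naor (2005) with truncated likelihood ratios, as used by Banks et al. (2018). Upgrading a weak second moment bound by concentration is an idea of Frieze (1990).
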